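# A Sharp Threshold for Client Clustering in Cyclic Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cyclic Hierarchical Federated Learning (CHFL), a model travels through $M$ edge servers, each running federated averaging with $K$ local steps. With exact gradients, the known rates after $T$ rounds are $\tilde O(T^{-2})$ for strongly convex objectives and $O(T^{-2/3})$ for convex and non-convex ones. We determine how far these exponents can be improved by choosing which clients share an edge, allowing re-clustering between rounds.

We assume exact gradients, full participation, a constant learning rate, Lipschitz Hessians, bounded heterogeneity, $K\ge2$, at least two clients per edge, and $C$ equally frequent types of identical clients. The answer changes at a threshold $K^*(M,C)$ given by Euclid's algorithm. If $K>K^*$, no rule for clustering and ordering improves the worst-case exponents. If $K\le K^*$, clustering alone gives $\tilde\Theta(T^{-3})$ in the strongly convex case and $\Theta(T^{-3/4})$ in the non-convex case. Choosing the edge order as well gives $\tilde\Theta(T^{-4})$ and $\Theta(T^{-4/5})$. The general convex rate remains $\Theta(T^{-2/3})$.

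## 1 Introduction

CHFL places a ring of edge servers above stars of clients. The paper *On the Convergence of Cyclic Hierarchical Federated Learning with Heterogeneous Data*, cited as [CHFL], bounds its error by separate intra-edge and inter-edge heterogeneity terms. It then compares two clustering policies: *homogeneous edges*, which group similar clients, and *IID edges*, each of which resembles the whole population. Its bounds give the same exponent of $T$ for both.

Upper bounds of this kind cannot identify the best clustering, because they discard the directions of the errors. The two policies push the model in opposite directions, and an intermediate clustering can balance them. Whether one exists is a packing question about how pure $M$ equal edges can be made. Under the assumptions of Section 3, our contributions are the following.

- We solve this packing question exactly for equally frequent client types. This gives the threshold $K^*$.
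- Below the threshold, we construct policies that use only the clients' types and improve the strongly convex and non-convex exponents. The update rule is unchanged.
- We prove matching lower bounds in $T$ on both sides of the threshold (Table 1). They hold even if the clustering is chosen adaptively with full knowledge of the objectives.
- For any fixed strongly convex population with non-zero curvature–gradient covariance, we find the exact asymptotic error of every policy that draws its clusterings i.i.d., under random edge order and small learning rates. This result needs no types.

**Table 1.** Optimal worst-case dependence on $T$ in the setting of Section 3. All other parameters are fixed.

| Regime | Edge order | Strongly convex | General convex | Non-convex |
|---|---|---|---|---|
| Bounds in [CHFL], exact gradients | random | $\tilde O(T^{-2})$ | $O(T^{-2/3})$ | $O(T^{-2/3})$ |
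| $K>K^*$, best clustering | random or chosen | $\tilde\Theta(T^{-2})$ | $\Theta(T^{-2/3})$ | $\Theta(T^{-2/3})$ |
| $K\le K^*$, best clustering | random | $\tilde\Theta(T^{-3})$ | $\Theta(T^{-2/3})$ | $\Theta(T^{-3/4})$ |
| $K\le K^*$, best clustering | chosen | $\tilde\Theta(T^{-4})$ | $\Theta(T^{-2/3})$ | $\Theta(T^{-4/5})$ |

## 2 Related Work

### 2.1 Hierarchical Federated Learning

[CHFL] surveys the proposals for homogeneous and IID edges. Wang et al. [1] analyze random grouping in star hierarchies, and cycling through groups is analyzed in [2, 3]. These upper bounds measure a grouping by the size of its heterogeneity.

Mangold et al. [4] compute the first-order bias of federated averaging, which is the intra-edge term in (1) below. Related expansions appear in [5, 6]. Control variates [7] and extrapolation [4] remove this bias by changing the method. We keep the method fixed.

### 2.2 Cyclic and Sequential Learning

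Li and Lyu [8] prove an $\Omega(T^{-2})$ bound for sequential federated learning, building on Cha et al. [9]. For random reshuffling, exponent two is tight even with Lipschitz Hessians [10, 11]. The inter-edge term in (1) corresponds to the reshuffling bias of Smith et al. [12].

Following an order by its reverse is Strang splitting, introduced to SGD as FlipFlop [13]. Third- and fourth-order errors have been obtained by combining reshuffling or reversal with momentum [14] or anchored extragradient steps [15]. Here the assignment of clients does that work.

Our lower bounds use the standard device of assigning different learning-rate ranges to different coordinates [9, 10]. The fourth-order bound adapts the idea that third derivatives turn drift into bias [16]. The packing in Lemma A.4 is the greedy rule of minimum-entropy coupling [17]. To our knowledge, the clustering threshold and the resulting optimal exponents are new.

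## 3 Preliminary on Cyclic HFL

### 3.1 Notations

There are $n=MN$ clients with objectives $F_j$, and $f=\frac1n\sum_jF_j$. A *clustering* partitions them into edges $\mathcal N_1,\dots,\mathcal N_M$ of size $N$. At a point $x$, write $g_j=\nabla F_j(x)$ and $H_j=\nabla^2F_j(x)$. Their edge averages are $\bar g_i,\bar H_i$, and their global averages are $g,H$.

We assume $f^*=\inf f$ is finite, and attained at some $x^*$ in the convex cases. Put $D=\|x_0-x^*\|$ and $\Delta=f(x_0)-f^*$. The errors are
$$\Pi_{sc}=\mathbb Ef(x_T)-f^*,\qquad \Pi_{gc}=\mathbb Ef\Big(\frac1T\sum_{t<T}x_t\Big)-f^*,\qquad \Pi_{nc}=\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2 .$$
Convexity and $\mu$-strong convexity always refer to every $F_j$. The symbol $\lesssim$ hides absolute constants.

### 3.2 Assumptions

Throughout, gradients are exact, all clients participate, the learning rate is constant, and $K\ge2$.

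**Assumption 3.1 (Smoothness).** Each $F_j$ has an $L$-Lipschitz gradient and a $\Lambda$-Lipschitz Hessian.

**Assumption 3.2 (Heterogeneity).** $\|\nabla F_j(x)-\nabla f(x)\|\le\zeta$ for all $j$ and $x$. In the strongly convex case this is required only at $x^*$.

**Assumption 3.3 (Types).** $N\ge2$, and there are $C\ge2$ types with $n/C$ clients each. Clients of the same type have the same objective.

The Hessian condition is additional to those of [CHFL]. It holds for least squares and logistic regression. Assumption 3.3 idealizes label-based data partitions.

### 3.3 Description of Cyclic HFL

A global round visits every edge once, and each visit consists of $R$ edge rounds. In an edge round, each client of the edge takes $K$ gradient steps of size $\eta$ from the current model, and the results are averaged. Put $m=MRK$. The effective learning rate is $h=m\eta$.

A *policy* is a distribution from which a clustering is drawn independently in each round. A fixed clustering is a special case. Under *random order*, as in [CHFL], a fresh uniform permutation of the edges is drawn after the clustering.

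The *palindromic schedule* of a list of $P$ clusterings runs one round with each of them. It then visits the same $PM$ edges in reverse, and repeats these $2P$ rounds.

## 4 Convergence Theory

Define the intra-edge and inter-edge covariances of curvature and gradient by
$$c_{\rm in}=\frac1n\sum_i\sum_{j\in\mathcal N_i}H_j(g_j-\bar g_i),\qquad c_{\rm out}=\frac1M\sum_i\bar H_i(\bar g_i-g).$$
Their sum $c=\frac1n\sum_jH_j(g_j-g)$ does not depend on the clustering. Lemma A.1 shows that the leading bias of a round is $h^2b$, where
$$b=\frac{(K-1)c_{\rm in}-c_{\rm out}}{2m}=\frac{Kc_{\rm in}-c}{2m}.\tag{1}$$
We call a policy *critical* if $\mathbb Eb(x)=0$ for all $x$. All proofs are in Appendix A.

**Theorem 4.1 (Upper bounds).** *Let Assumptions 3.1 and 3.2 hold, and run any policy with random order and $h\le1/(35L)$. Put $\Gamma=L^2\zeta+\Lambda\zeta^2$ and $B=\sup_x\|\mathbb Eb(x)\|\le L\zeta$, taking only $x=x^*$ in the strongly convex case.*

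**Strongly convex:**
$$\mathbb E\|x_T-x^*\|^2\lesssim D^2e^{-\mu hT/2}+\frac{h^2B^2}{\mu^2}+\frac{h^3L^2\zeta^2}{\mu M}+\frac{h^4\Gamma^2}{\mu^2}.\tag{2}$$

**General convex:**
$$\Pi_{gc}\lesssim\frac{D^2}{hT}+h^2L\zeta^2.\tag{3}$$

**Non-convex:**
$$\Pi_{nc}\lesssim\frac{\Delta}{hT}+h^2B^2+\frac{h^3L^3\zeta^2}{M}+h^4\Gamma^2.\tag{4}$$

*If the uniform distribution on a list of $P$ clusterings is critical, its palindromic schedule satisfies (2)–(4) with the two middle terms of (2) and (4) removed. In that case $2P$ must divide $T$, and $(h,T)$ is replaced by $(2Ph,T/(2P))$ throughout.*

For non-negative integers define $S(a,a')=S(a',a)$ by
$$S(a,0)=0,\qquad S(a,a')=a^3+S(a,a'-a)\quad(1\le a\le a').$$
Thus $S$ sums the cubed side lengths of the squares that Euclid's algorithm cuts from an $a\times a'$ rectangle. The threshold is
$$K^*(M,C)=\frac{MC(C-1)}{MC^2-S(M,C)}.\tag{5}$$
It is infinite exactly when $C$ divides $M$.

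**Theorem 4.2 (Critical policies).** *Under Assumptions 3.1 and 3.3, if $K\le K^*$, there is a finite list of clusterings, depending only on the types and $K$, whose uniform distribution is critical. If $KC\mid M$ and $C\mid N$, one fixed clustering suffices: make $M/K$ edges IID and the others homogeneous.*

**Corollary 4.3.** *Let Assumptions 3.1–3.3 hold and $K\le K^*$. With tuned $h$, the policy of Theorem 4.2 attains*
$$\Pi_{sc}=\tilde O(T^{-3}),\qquad\Pi_{gc}=O(T^{-2/3}),\qquad\Pi_{nc}=O(T^{-3/4})$$
*under random order. Its palindromic schedule attains $\tilde O(T^{-4})$, $O(T^{-2/3})$ and $O(T^{-4/5})$, respectively, when $2P\mid T$.*

**Theorem 4.4 (Lower bounds).** *Fix $M,N,R,K,C$ as in Assumption 3.3. Allow each round's clustering to depend on the objectives and the whole past. Set*

- *$\alpha=2$ if $K>K^*$ and the orders may also be chosen in this way;*
- *$\alpha=3$ for random order and any $K\ge2$;*
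- *$\alpha=4$ for chosen orders and any $K\ge2$.*

*For every $T$, each of the three objective classes contains an instance satisfying Assumptions 3.1–3.3 with $L=1$ on which every such rule and every $h\in(0,1]$ have, respectively,*
$$\Pi_{sc}=\Omega(T^{-\alpha}),\qquad\Pi_{gc}=\Omega(T^{-2/3}),\qquad\Pi_{nc}=\Omega\big(T^{-\alpha/(\alpha+1)}\big).$$
*The implied constants, and the bounds on $\Lambda,\zeta$ and the relevant ones of $D,\Delta,1/\mu$, depend only on $M,N,R,K,C$.*

Together these results give Table 1.

### 4.1 Effect of Data Heterogeneity

The slow rate of the two standard policies is not confined to worst-case instances. Fix $D>0$ and define the tuned error
$$\mathcal E_T=\inf_{0<h\le h_0}\ \sup_{\|x_0-x^*\|\le D}\Pi_{sc}.$$

**Theorem 4.5 (Exact error).** *Fix a strongly convex population satisfying Assumption 3.1 with $c(x^*)\ne0$, and any policy with random order. At $x^*$, let $\lambda=\lambda_{\min}(H)$, $\bar b=\mathbb Eb$ and $\omega=\mathbb E\|W-\bar b\|^2$, with $W$ as in (6). For every sufficiently small $h_0>0$, as $T\to\infty$,*
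$$\mathcal E_T\sim\begin{cases}\dfrac12\,\bar b^\top H^{-1}\bar b\,\Big(\dfrac{\log T}{\lambda T}\Big)^2,&\bar b\ne0,\\[2ex]\dfrac\omega4\Big(\dfrac{3\log T}{2\lambda T}\Big)^3,&\bar b=0.\end{cases}$$
*In the second case $\omega>0$.*

Homogeneous edges have $\bar b=-c/(2m)$, while IID edges have $\bar b=(K-1)c/(2m)$. Both have exponent two, and the asymptotic error of IID edges is $(K-1)^2$ times that of homogeneous edges. The same formulas cover a flat ring ($N=1$) and a flat star ($M=1$). A critical hierarchy therefore has a better exponent than either layer alone.

Cancellation also helps without exact types. For $N\ge2$, a uniformly random clustering has $\mathbb Ec_{\rm in}=\nu c$, where $\nu=(n-M)/(n-1)\ge1/2$. This is (9) with $C=n$. Use it with probability $1/(K\nu)$, and use any given clustering $\mathcal C$ otherwise. Then (1) gives
$$\|\mathbb Eb\|\le\frac{\|c_{\rm in}(\mathcal C)\|}{2MR}.$$
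The inter-edge heterogeneity of $\mathcal C$ no longer enters the $h^2$ terms of (2) and (4).

### 4.2 Effect of Edge Number $M$ and Edge Round $R$

The threshold does not depend on $N$ or $R$, and it is not monotone in $M$. For ten types:

| $M$ | 5 | 9 | 10 | 11 | 15 | 20 |
|---|---|---|---|---|---|---|
| $K^*(M,10)$ | 1.8 | 5 | $\infty$ | 11 | 5.4 | $\infty$ |

With $K=8$, for example, moving from eleven edges to fifteen lowers the best exponent.

For both standard policies, the leading constant in Theorem 4.5 is proportional to $R^{-2}$. More edge rounds thus help asymptotically even when all heterogeneity lies between edges, which the bounds of [CHFL] do not show.

### 4.3 Discussion and Limitations

Table 1 is tight in the exponent of $T$. We do not claim tightness in the other parameters. In particular, the period $P$ can be large outside the fixed-clustering case of Theorem 4.2. Gradient noise, partial participation and varying learning rates are not covered. The lower bounds concern the CHFL update and do not apply to methods with control variates.

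## 5 An Example

The cancellation can be checked by hand. Take $K=2$, $R=1$, $N=2$ and two types $F_\pm(x)=\frac{1\pm\delta}2x^2\pm x$, with $0<\delta<1$. Start at $x^*=0$.

An IID edge moves the model to $\delta\eta^2$. The two homogeneous edges, visited in succession, move it to $(\pm4-2\delta)\eta^2+O(\eta^3)$, where the sign depends on their order. On average they cancel two IID edges.

With four clients of each type, Theorem 4.5 gives $\mathcal E_T=\Theta((\log T/T)^3)$ for the clustering $\{++\},\{--\},\{+-\},\{+-\}$. Four IID edges, or four homogeneous edges, give $\Theta((\log T/T)^2)$.

## 6 Conclusion

In our setting, clustering improves the worst-case exponents of CHFL exactly when $K\le K^*(M,C)$. The improving policies keep a $1/K$ share of the curvature–gradient covariance inside the edges. An explicit threshold for unequal type frequencies remains open.

## A Proofs

### A.1 One Global Round

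Let $\Psi$ be the map performed by one round. Number the edges in visiting order, and assume $hL\le1/2$.

**Lemma A.1.** *Fix $x$ and let $G=\max_j\|g_j\|$. All local iterates lie within $2hG$ of $x$, and $\|\Psi(x)-x+hg\|\le2h^2LG$. Moreover,*
$$\Psi(x)=x-hg+h^2W+\xi,\qquad\|\xi\|\le2h^3(L^2G+\Lambda G^2),$$
*where*
$$W=\frac1{M^2}\sum_{i'<i}\bar H_i\bar g_{i'}+\frac{R-1}{2MR}(Hg+c_{\rm out})+\frac{K-1}{2m}(Hg+c).\tag{6}$$
*Under random order, if $\max_j\|g_j-g\|\le\zeta$, then for every clustering*
$$\mathbb EW=\frac{m-1}{2m}Hg+b,\qquad(\mathbb E\|W\|^2)^{1/2}\le\frac L2\|g\|+\frac{2L\zeta}{\sqrt M}.\tag{7}$$

*Proof.* Each local iterate $y$ equals $x$ minus $\eta$ times a non-negative combination of earlier gradients, with total weight at most $m$. By induction, $\|y-x\|\le h(G+2hLG)\le2hG$.

Replace each earlier gradient by its value at $x$. This gives a point $\hat y$ with $\|y-\hat y\|\le2h^2LG$. The same estimate for the final model proves the bound on $\Psi(x)-x+hg$.

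For client $j\in\mathcal N_i$, edge round $0\le r<R$ and step $0\le k<K$,
$$\hat y-x=-\eta\Big(RK\sum_{i'<i}\bar g_{i'}+rK\bar g_i+kg_j\Big).$$
By Taylor's theorem, $\nabla F_j(y)$ differs from $g_j+H_j(\hat y-x)$ by at most $2h^2(L^2G+\Lambda G^2)$. Substituting into $\Psi(x)=x-\frac\eta N\sum_{j,r,k}\nabla F_j(y)$ gives (6) and the bound on $\xi$.

Each ordered pair of distinct edges occurs in the first sum of (6) with probability $1/2$. That term therefore has mean $\frac12Hg-\frac1{2M}(Hg+c_{\rm out})$. Adding the other two terms gives
$$\mathbb EW=\frac{m-1}{2m}Hg+\frac{(K-1)c-Kc_{\rm out}}{2m},$$
which is the first part of (7).

Finally, $W$ is a non-negative combination of vectors $H_jg_{j'}$ with total weight below $1/2$. Split $g_{j'}=g+(g_{j'}-g)$. The first part contributes at most $L\|g\|/2$. A prefix sum of the vectors $\bar g_i-g$ has second moment at most $M\zeta^2$, because its cross terms have non-positive mean. So the centered part of the first term of (6) has root mean square at most $L\zeta/\sqrt M$. The centered parts of the other two terms total at most $L\zeta/(2M)$. ∎

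**Lemma A.2.** *In the strongly convex case, let $\delta=x-x'$ and $\delta^+=\Psi(x)-\Psi(x')$. Then*
$$\|\delta^+\|\le e^{-\mu h}\|\delta\|,\qquad\|\delta^+-\delta\|\le hL\|\delta\|.$$
*If all local iterates of both runs lie within $\rho$ of $x^*$, then, with $H$ taken at $x^*$,*
$$\|\delta^+-(I-hH)\delta\|\le h(hL^2+\Lambda\rho)\|\delta\|.$$

*Proof.* Each gradient step is $(1-\eta\mu)$-Lipschitz, and averaging preserves Lipschitz bounds. This proves the first claim.

Corresponding local iterates $y,y'$ thus satisfy $\|y-y'\|\le\|\delta\|$. Summing gradient differences gives $\|y-y'-\delta\|\le hL\|\delta\|$, and likewise the second claim.

It follows that $\nabla F_j(y)-\nabla F_j(y')$ is within $(hL^2+\Lambda\rho)\|\delta\|$ of $\nabla^2F_j(x^*)\delta$. Summing over the round proves the third claim. ∎

**Lemma A.3.** *Fix a strongly convex population with $x^*=0$, and let $y_t$ be the run started at $0$. Uniformly over $t$ and over all sequences of clusterings and orders,*
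$$\|y_t\|=O(h),\qquad y_t=z_t+O(h^2),\qquad z_t:=h^2\sum_{s<t}(I-hH)^sW_{t-1-s},\tag{8}$$
*where $H$ and each round's vector $W_t$ are evaluated at $0$.*

*Proof.* Lemmas A.1 and A.2 give $\|y_{t+1}\|\le e^{-\mu h}\|y_t\|+O(h^2)$, so $\|y_t\|=O(h)$. They then give $y_{t+1}=(I-hH)y_t+h^2W_t+O(h^3)$. Sum the errors using $\|I-hH\|\le1-\mu h$. ∎

### A.2 Proof of Theorem 4.1

**Strongly convex.** Put $e=x_t-x^*$ and $\epsilon=\Psi(x^*)-x^*$. Lemma A.1 gives
$$\|\epsilon\|\le2h^2L\zeta,\qquad\|\mathbb E\epsilon\|\le h^2B+2h^3\Gamma,\qquad\mathbb E\|\epsilon\|^2\le\frac{8h^4L^2\zeta^2}M+8h^6\Gamma^2.$$
Write $x_{t+1}-x^*=\Psi(x_t)-\Psi(x^*)+\epsilon$. Conditionally on the past, Lemma A.2 yields
$$\mathbb E\|x_{t+1}-x^*\|^2\le(1-\mu h)\|e\|^2+2\|e\|(h^2B+4h^3\Gamma)+\mathbb E\|\epsilon\|^2.$$
The middle term is at most $\frac{\mu h}2\|e\|^2+\frac2{\mu h}(h^2B+4h^3\Gamma)^2$. Unrolling the recursion proves (2).

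**General convex.** Convexity and smoothness give
$$\langle\nabla F_j(y),x-x^*\rangle\ge F_j(x)-F_j(x^*)-\tfrac L2\|x-y\|^2.$$
Together with Lemma A.1, this implies
$$\|\Psi(x)-x^*\|^2\le\|x-x^*\|^2-2h(f(x)-f^*)+4h^3LG^2+2h^2\|g\|^2+8h^4L^2G^2.$$
We have $G^2\le2\|g\|^2+2\zeta^2$ and $\|g\|^2\le2L(f(x)-f^*)$. The last three terms therefore total at most $h(f(x)-f^*)+9h^3L\zeta^2$. Telescoping and Jensen's inequality prove (3).

**Non-convex.** Now put $\epsilon=\Psi(x)-x+hg$. By smoothness,
$$f(\Psi(x))\le f(x)-h(1-hL)\|g\|^2+\langle g,\epsilon\rangle+L\|\epsilon\|^2.$$
If $\|g\|\ge\zeta$, then $\|\epsilon\|\le4h^2L\|g\|$, so $f$ decreases by at least $h\|g\|^2/2$.

Otherwise $G\le2\zeta$, and Lemma A.1 gives
$$\|\mathbb E\epsilon\|\le\tfrac12h^2L\|g\|+h^2B+8h^3\Gamma,$$
$$\mathbb E\|\epsilon\|^2\le h^4L^2\|g\|^2+12h^4L^2\zeta^2/M+192h^6\Gamma^2.$$
Apply $\|g\|a\le h\|g\|^2/4+a^2/h$ with $a=h^2B+8h^3\Gamma$. In both cases,
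$$\mathbb Ef(\Psi(x))\le f(x)-\tfrac h2\|g\|^2+O\big(h^3B^2+h^4L^3\zeta^2/M+h^5\Gamma^2\big)$$
with an absolute constant. Telescoping proves (4).

**Palindromic schedule.** One period is a single round of a system with $2PM$ edges, $2P$ copies of each client, and effective rate $2Ph$. This system has the same $f$ and $c$. Its $c_{\rm in}$ is the average over the list, so its $b$ vanishes.

Reflecting positions shows that $\sum_{i'<i}\bar H_i\bar g_{i'}=\sum_{i'>i}\bar H_i\bar g_{i'}$. Hence $W$ equals its mean under random order, and (7) gives $\|W\|\le L\|g\|/2$. The arguments above apply with this bound in place of the second-moment bound. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

Let $p_{ik}$ be the fraction of edge $i$ that has type $k$. Define the mean Gini impurity of a clustering, and that of the population, by
$$\iota=1-\frac1M\sum_{i,k}p_{ik}^2,\qquad\iota_0=1-\frac1C.$$
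Note that $0\le\iota\le\iota_0$.

**Lemma A.4.** *The minimum impurity of a clustering is $1-S(M,C)/(MC^2)=\iota_0/K^*$.*

*Proof.* Consider non-negative $a\times a'$ matrices $X$ with row sums $a'$ and column sums $a$. We claim that the maximum of $\sum X_{ik}^2$ is $S(a,a')$. By transposing, assume $a\le a'$.

Take a maximizer, and suppose that the largest entry $x=X_{ik}$ of some row $i$ is below $a$. Put $s=a-x$. The other entries of that row sum to at least $s$, so we can choose $0\le t_l\le X_{il}$, for $l\ne k$, with $\sum t_l=s$. For $i'\ne i$ and $l\ne k$, make the simultaneous changes
$$X_{ik}\to a,\qquad X_{il}\to X_{il}-t_l,\qquad X_{i'k}\to0,\qquad X_{i'l}\to X_{i'l}+X_{i'k}t_l/s.$$
All row and column sums are preserved. The first change gains $2xs+s^2$. The second loses at most $2xs$, and the third loses at most $s^2$. The fourth gains a positive amount. This contradicts maximality.

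So every row contains an entry $a$, which fills its column. Deleting one such column per row leaves the problem for $(a,a'-a)$. Conversely, any solution of that problem can be extended by these columns. The claim follows by induction, with a maximizer whose entries are multiples of $\gcd(a,a')$.

Apply the claim to $X_{ik}=Cp_{ik}$. The maximizer is a valid clustering, because its client counts $NX_{ik}/C$ are multiples of the integer $n/\operatorname{lcm}(M,C)$. ∎

*Proof of Theorem 4.2.* Indexing gradients and Hessians by type,
$$c_{\rm in}=\sum_{k\ne l}\Big(\frac1M\sum_ip_{ik}p_{il}\Big)H_k(g_k-g_l),\qquad c=\frac1{C^2}\sum_{k\ne l}H_k(g_k-g_l).$$
Permute the columns of $(p_{ik})$ uniformly at random. This is allowed because the types are equally frequent. Each coefficient in the first sum then has mean $\iota/(C(C-1))$, so at every $x$,
$$\mathbb Ec_{\rm in}=\frac\iota{\iota_0}\,c.\tag{9}$$

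If $K\le K^*$, Lemma A.4 supplies a clustering with $\iota\le\iota_0/K$. A uniformly random clustering has
$$\mathbb E\iota=\frac{N-1}N\cdot\frac{n\iota_0}{n-1}\ge\frac{\iota_0}2,$$
so some clustering has $\iota\ge\iota_0/K$.

Mix these two clusterings so that $\mathbb E\iota=\iota_0/K$, and permute the types at random. By (1) and (9), this policy is critical. Its probabilities are rational, so it is uniform on a finite list with repetitions.

For the fixed clustering, an IID edge contributes $c/M$ to $c_{\rm in}$ and a homogeneous edge contributes zero. Hence $c_{\rm in}=c/K$. ∎

*Proof of Corollary 4.3.* Apply Theorem 4.1 with $B=0$ and $T$ large. In (2), take $h=8\log T/(\mu T)$ and use $f(x)-f^*\le\frac L2\|x-x^*\|^2$. In (3), take $h=T^{-1/3}$. In (4), take $h=T^{-1/4}$ for random order and $h=T^{-1/5}$ for the palindromic schedule. ∎

The upper bounds in Table 1 for $K>K^*$ follow in the same way, using $B\le L\zeta$ and taking $h=T^{-1/3}$ in (4).

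### A.4 Proof of Theorem 4.4

It suffices to treat $h\le h_0$, where $h_0$ and the smoothness constant do not depend on $T$. Indeed, multiplying all objectives by a small constant makes them $1$-smooth and turns every $h\le1$ into an equivalent rate at most $h_0$.

For each $\alpha$, we first construct an instance with strongly convex $f$ and $x^*=0$ such that
$$\mathbb E\|x_t\|^2=\Omega(h^\alpha)\quad\text{uniformly over }t\ge0\text{ and }h\le h_0.\tag{10}$$

#### A.4.1 Exponents two and three

For $x=(u,v)\in\mathbb R\times\mathbb R^C$, let
$$F_k(x)=\|x\|^2+(1+u)\langle a_k,v\rangle,\qquad a_k=e_k-\mathbf 1/C.$$
The Hessians have eigenvalues in $[1,3]$, and $f=\|x\|^2$. At the origin,
$$H_kg_l=(\langle a_k,a_l\rangle,\,2a_l),\qquad\|a_k\|^2=\iota_0,\qquad\frac1M\sum_i\|\bar a_i\|^2=\iota_0-\iota,$$
where $\bar a_i$ is the edge average.

Inner products are symmetric, so the $u$-component of (6) does not depend on the order and equals its mean. Thus
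$$W^u=\frac{K\iota-\iota_0}{2m},\qquad W^v=\frac2{M^2}\sum_i(M-i)\bar a_i.\tag{11}$$
Under random order, $\mathbb E\langle\bar a_i,\bar a_{i'}\rangle=-(\iota_0-\iota)/(M-1)$ for $i\ne i'$. Given the clustering, it follows that
$$\mathbb EW^v=0,\qquad\mathbb E\|W^v\|^2=\frac{M+1}{3M^2}(\iota_0-\iota).\tag{12}$$

Use two copies of this instance on disjoint coordinates. Start one at $0$ and the other at a unit vector. If $ht\le1/6$, Lemma A.2 keeps the copies at distance at least $(1-3h)^t\ge1/2$, so (10) holds.

Suppose $ht>1/6$. Put $q=1-2h$ and $Z=\sum_{s<t}q^s\ge1/(8h)$. Apply Lemma A.3 to the first copy. Its $O(h^2)$ remainder is negligible for small $h_0$, so it suffices to bound $z_t$.

*Case $\alpha=2$.* By Lemma A.4 and (11), every clustering and order satisfies
$$W^u\ge\frac{\iota_0(K/K^*-1)}{2m}>0.$$
Hence $z_t^u=\Omega(h^2Z)=\Omega(h)$.

*Case $\alpha=3$.* Let $\iota_t$ be the impurity in round $t$, and put $d_s=1-\mathbb E\iota_{t-1-s}/\iota_0\in[0,1]$. If $\sum_{s<t}q^sd_s\le Z/4$, then
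$$\mathbb Ez_t^u=\frac{h^2\iota_0}{2m}\sum_{s<t}q^s(K-1-Kd_s)\ge\frac{h^2\iota_0Z}{4m}=\Omega(h).$$
Otherwise, note that the indices with $q^s<1/8$ contribute at most $Z/8$ to $\sum q^sd_s$. Therefore $\sum q^{2s}d_s\ge Z/64$. The vectors $W_t^v$ are martingale differences, because each order is drawn after its clustering. By (12),
$$\mathbb E\|z_t^v\|^2=h^4\,\frac{(M+1)\iota_0}{3M^2}\sum_{s<t}q^{2s}d_s=\Omega(h^3).$$

#### A.4.2 Exponent four

Let $\chi(\varrho)=\varrho$ for $\varrho\ge1$, and $\chi(\varrho)=(3+6\varrho^2-\varrho^4)/8$ for $0\le\varrho\le1$. This function is convex and increasing, and its two pieces agree to second order at $1$. Hence $\chi(\|\cdot\|)$ is convex on $\mathbb R^2$, with a bounded Lipschitz Hessian.

Let $s_1=1$, $s_2=-1$, and $s_k=0$ for the other types. For $0<\mu\le1$, define
$$F_k(u,v)=\chi(\varrho)-u+\frac\mu2(u^2+v^2)+s_kv,\qquad\varrho=\sqrt{(u+1)^2+v^2}.$$
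Then $x^*=0$ and $\zeta=1$. Start at $(1,0)$ with $h\le1/2$. For $u\ge0$, a local step is
$$u^+=(1-\eta\mu)u+\eta\Big(1-\frac{u+1}\varrho\Big),\qquad v^+=\Big(1-\eta\mu-\frac\eta\varrho\Big)v-\eta s_k.$$
The last term of $u^+$ lies in $[0,\eta]$. So $u$ stays non-negative, and every round satisfies $u_{t+1}\ge(1-\mu h)u_t$.

Suppose $u_t\le2$. Then all local iterates of that round have $u\le3$. A step of a type-1 client has $|v|+|v^+|\ge\eta$. Since $K\ge2$, this client evaluates a gradient at some point with $|v|\ge\eta/2$. The quantity
$$1-\frac{u+1}\varrho=\frac{v^2}{\varrho(\varrho+u+1)}$$
increases with $|v|$, so it is at least $\eta^2/180$ at that point. It enters $u_{t+1}$ with weight at least $\eta(1-\eta\mu)^m/N\ge\eta/(2N)$. With $\gamma=1/(360Nm^3)$, we obtain
$$u_{t+1}\ge(1-\mu h)u_t+\gamma h^3.$$
If instead $u_t>2$, then $u_{t+1}\ge1$. By induction, for all clusterings and orders,
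$$u_t\ge\min\{1,\gamma h^2/\mu\}.\tag{13}$$
Taking $\mu=1$ proves (10) with $\alpha=4$.

#### A.4.3 From error floors to rates

**Strongly convex.** Add a coordinate $w$ with common objective $w^2/2$ and $w_0=1$. If $hT\le1/2$, then $w_T\ge1/2$. Otherwise (10) gives $\Pi_{sc}=\Omega(T^{-\alpha})$.

**General convex.** Use the instance of A.4.2 with $\mu=T^{-2/3}$. If $h\le T^{-1/3}/2$, then $u_t\ge1-\mu hT\ge1/2$ for all $t\le T$. Otherwise (13) gives $u_t\ge\gamma/4$. Both bounds pass to averages of iterates, and $f-f^*\ge\mu u^2/2$. Hence $\Pi_{gc}=\Omega(T^{-2/3})$.

**Non-convex.** Here Assumption 3.2 must hold globally. The instance of A.4.2 already satisfies it. In each copy from A.4.1, multiply $(1+u)\langle a_k,v\rangle$ by a fixed smooth, compactly supported function equal to $1$ on the ball of radius $2$. This leaves $f$ unchanged. It also leaves the runs unchanged, since their local iterates have norm at most $1+O(h)$.

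Put $\varepsilon^2=T^{-\alpha/(\alpha+1)}$. Add a coordinate with common objective $\varepsilon^2w^2/2$ and $w_0=1/\varepsilon$, which increases $\Delta$ by $1/2$.

If $\varepsilon^2hT\le1/2$, this coordinate has gradient at least $\varepsilon/2$ for all $t\le T$. Otherwise $h>T^{-1/(\alpha+1)}/2$. Then (10) and strong convexity of the original $f$ give $\mathbb E\|\nabla f(x_t)\|^2=\Omega(\varepsilon^2)$ for all $t$. ∎

### A.5 Proof of Theorem 4.5

Translate so that $x^*=0$, and evaluate all gradients and Hessians there.

**Bias and variance cannot both vanish.** Suppose that some clustering has $W=0$ for every order. Swapping two adjacent edges in (6) gives $\bar H_i\bar g_{i'}=\bar H_{i'}\bar g_i$ for all $i,i'$. Summing over $i$ gives $H\bar g_{i'}=0$, so all edge gradients vanish. Then $W=(K-1)c/(2m)\ne0$, a contradiction.

Hence $\|\bar b\|^2+\omega>0$, and
$$V(h):=\tfrac12h^2\,\bar b^\top H^{-1}\bar b+\tfrac14h^3\omega=\Omega(h^3).$$

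**The run from the minimizer.** The $W_t$ are i.i.d. In an eigenbasis of $H$, with eigenvalues $\lambda_l$, (8) gives
$$\tfrac12\mathbb E\,z_T^\top Hz_T=\sum_l\left[\frac{h^2\bar b_l^2}{2\lambda_l}\big(1-(1-h\lambda_l)^T\big)^2+\frac{h^3\operatorname{Var}(W_l)}{2(2-h\lambda_l)}\big(1-(1-h\lambda_l)^{2T}\big)\right].$$
We have $y_T=z_T+O(h^2)$, $\|y_T\|=O(h)$ and $V(h)=\Omega(h^3)$. Taylor's theorem therefore yields
$$\mathbb Ef(y_T)-f^*=V(h)\big(1+O(\sqrt h+e^{-\mu hT})\big).\tag{14}$$

**Other starting points.** Let $\delta_t=x_t-y_t$, with both runs using the same clusterings and orders. Fix a small $\varepsilon>0$. By Lemma A.2, there is $\rho\in(0,D]$ such that, for all small $h$,
$$\|\delta_t\|\le\rho\quad\Longrightarrow\quad\|\delta_{t+1}-(I-hH)\delta_t\|\le\varepsilon h\|\delta_t\|.$$
Contraction makes the premise hold from some round $O(1/h)$ onward. So, uniformly over $\|x_0\|\le D$,
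$$\|\delta_T\|=O_\varepsilon\big(e^{-(\lambda-\varepsilon)hT}\big).\tag{15}$$

Conversely, let $x_0$ be a $\lambda$-eigenvector of norm $\rho$. Let $A_t$ and $A'_t$ be the norms of the projections of $\delta_t$ onto the $\lambda$-eigenspace and its orthogonal complement. If $A'_t\le A_t$, then
$$A_{t+1}\ge(1-h\lambda-2\varepsilon h)A_t,\qquad A'_{t+1}\le(1-h\lambda'+2\varepsilon h)A_t,$$
where $\lambda'$ is the next distinct eigenvalue. If there is none, then $A'_t=0$. For $4\varepsilon\le\lambda'-\lambda$, the condition $A'_t\le A_t$ persists. Thus, for small $h$,
$$\|\delta_T\|\ge\rho\,e^{-(\lambda+3\varepsilon)hT}.\tag{16}$$

**Tuning.** Let $\alpha=2$ if $\bar b\ne0$, and $\alpha=3$ otherwise. Put $h_T=\alpha\log T/(2\lambda T)$, so that $V(h_T)=\Theta(h_T^\alpha)$.

Fix $\theta>1$ and take $h=\theta h_T$. For small $\varepsilon$, (15) gives $\|\delta_T\|^2=o(V(h_T))$. Then (14) and smoothness give $\mathcal E_T\le(\theta^3+o(1))V(h_T)$.

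Now fix $\theta\in(0,1)$, and consider three ranges of $h$.

- If $h\le\theta h_T$, then (16) with small $\varepsilon$ gives $\|\delta_T\|^2/V(h_T)\to\infty$ uniformly. By strong convexity, one of the two runs has expected error above $V(h_T)$ for large $T$.
- If $\theta h_T\le h\le2h_T$, then (14) is at least $(\theta^3-o(1))V(h_T)$.
- If $2h_T\le h\le h_0$, then (14) is at least $V(h)/2\ge V(h_T)$, for small $h_0$ and large $T$.

Letting $\theta\to1$ from both sides shows that $\mathcal E_T\sim V(h_T)$, which is the stated formula. ∎
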